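# Exact Invariance under Additive Shifts via Selective Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective augmentation chooses which examples to interpolate by their labels and domains, in the hope of learning invariant predictors without regularizers. Its original analysis covers linear classifiers on Gaussian data, and later experiments attribute much of its benefit to resampling. We study *additive shifts*, where an input is the sum of a label-dependent content and a domain-dependent nuisance, both with arbitrary unknown distributions. We show that selective mixup, applied at test time as well as in training, makes every model exactly invariant, even on groups that were never observed. It can also approach the error of the best invariant predictor. Conversely, when the observed groups form a tree, *every* exactly invariant learning algorithm is a selective mixup in expectation. For a new unlabeled domain with known class proportions, midpoint mixup identifies the target cross-entropy without any overlap between domains. Finally, we allow spurious correlations and remove all domain annotations. Any class of dimension $V$ that can represent the midpoint mixup labels then yields target error $\tilde O(V/(\alpha n))$ without target labels, where $\alpha$ is the minority fraction. This rate is optimal up to a logarithm, and representing the mixup labels at all other weights does not suffice.

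## 1 Introduction

A deployed classifier often meets data unlike its training set. Under *subpopulation shifts*, some combinations of label and domain are rare or missing in training. Under *domain shifts*, the test inputs come from a new domain. For example, one hospital may contribute only healthy patients, and another may contribute no diagnoses at all.

Yao et al. (2022) proposed LISA, which addresses both shifts by applying mixup (Zhang et al., 2018) to pairs selected by label and domain. Their thesis is that selective interpolation can replace invariance regularizers. Their theorems compare least-squares linear classifiers on a Gaussian mixture, and do not establish invariance. They leave open a guarantee without domain annotations. Teney et al. (2024) later found that selecting the pairs *without mixing them* often works equally well. This leaves two basic questions. Can interpolation make a general model invariant? Is it needed for that purpose?

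We answer both for the nonparametric form of the model of Yao et al., in which content and nuisance add. The starting point is that a sum forgets which content came with which nuisance. A waterbird on land plus a landbird on water has the same law as a waterbird on water plus a landbird on land. Hence a test input from an unseen group becomes exactly in-distribution once it is mixed with suitably selected training examples.

Our **main contributions** are the following. (1) We give a selection rule that makes any model invariant on all groups whenever the observed groups are connected. We also construct a learner that is exactly invariant at every sample size and asymptotically optimal among invariant predictors. (2) We prove a converse that characterizes all exactly invariant learners on a tree of observed groups. (3) We prove a domain adaptation bound for arbitrary model classes whose discrepancy term vanishes under every additive shift, however large. (4) We give a domain-free guarantee under spurious correlations, with a nearly matching lower bound. Unlike LISA, these methods use either the domain of the test input or unlabeled target inputs. We show that some such information is necessary.

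## 2 Preliminaries

There are $K\ge2$ labels and $m\ge2$ domains. An input from group $(y,d)$ is $x=u+v\in\mathbb R^p$, where the content $u\sim\mu_y$ and the nuisance $v\sim\nu_d$ are independent and unobserved. Its law is

$$P_{y,d}=\mu_y*\nu_d. \tag{1}$$

The probability measures $\mu_y,\nu_d$ are arbitrary and unknown. Contents and nuisances may occupy the same directions, and different domains may have disjoint supports. The model of Yao et al. is the case where $\mu_y=N(y\Delta,\Sigma)$ and each $\nu_d$ is a point mass.

For a finite signed measure $\rho$, write $\hat\rho$ for its Fourier transform and

$$(\rho\star f)(x)=\int f(x+t)\,\rho(dt).$$

Then $(\rho*\rho')\star f=\rho\star(\rho'\star f)$. All functions are Borel, and $C$ denotes an absolute constant. As usual, we assume that empirical minimizers exist and that they and all suprema are measurable.

In subpopulation shifts, we observe $n$ independent examples from each of some groups. These groups are the edges of a bipartite graph on all labels and domains. A *predictor* $h=(h_d)_d$ maps an input $x$ from domain $d$ to a probability vector $h_d(x)$, from which the predicted label is drawn. Its errors are

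$$E^{(y,d)}(h)=1-\int h_{d,y}\,dP_{y,d},\qquad E^{(wst)}(h)=\max_{y,d}E^{(y,d)}(h).$$

The maximum includes the unobserved groups.

We call $h$ **invariant** if $\nu_d\star h_d$ does not depend on $d$. That is, each content $u$ receives the same distribution of predictions in every domain. This is a distributional form of counterfactual invariance (Veitch et al., 2021). It implies that $E^{(y,d)}(h)$ does not depend on $d$.

A *learner* is any map $T_d(x;S)$ from an input, its domain and the training sample $S$ to a probability vector. Its *mean predictor* is $\bar h_d(x)=\mathbb E_S T_d(x;S)$. The learner is **exactly invariant** if $\bar h$ is invariant for every choice of $(\mu_y),(\nu_d)$.

In domain shifts, labels are binary. We observe $n$ labeled source examples $(x_i,y_i)$ and $n$ unlabeled target inputs $x'_j$, all independent. We write $(x,y)$ and $(x',y')$ for independent source and target examples, and $P_s$ for the law of $x$. Some target information is unavoidable: if $\mu_1$ is a translate of $\mu_0$, class 1 of one domain can coincide with class 0 of another.

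## 3 Learning Exactly Invariant Predictors with Selective Mixup

Both of our strategies mix with equal weights. We often write sums instead of averages, which only rescales the model's input.

**Tree mixup: interpolating one example from each domain.** Fix a spanning tree of the observed groups. For a root $r$ and a domain $e\ne r$, let $\ell_r(e)$ be the label that follows $e$ on the path from $e$ to $r$. Rooting at a label $y$ or at a domain $d$ gives the laws

$$Q_y=\mathop{\ast}_{e}P_{\ell_y(e),e},\qquad W_d=\mathop{\ast}_{e\neq d}P_{\ell_d(e),e}.$$

Both can be sampled by adding observed examples. We train on $Q_y$ and use $W_d$ to supply the partners of a test input.

**Algorithm 1** Tree mixup

1. For each label $y$, form inputs by adding one example from each group $(\ell_y(e),e)$. Give them label $y$.
2. Train any classifier $g$ on these inputs.
3. Given a test input $x$ from domain $d$, add one held-out example from each group $(\ell_d(e),e)$ with $e\ne d$.
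4. Apply $g$ to the sum. The resulting predictor is $h_d=W_d\star g$.

For example, suppose we observe $(0,R),(1,R),(0,G)$ and never see $(1,G)$. We train on $Q_y=P_{y,R}*P_{0,G}$, and mix a test input from $G$ with an example from $(0,R)$.

**Midpoint mixup: interpolating labeled and unlabeled examples.** For a real-valued score $g$, define the target logit $f_g=P_s\star g$ and its empirical version $\hat f_g(x')=\frac1n\sum_i g(x_i+x')$. We minimize

$$\hat L(g)=\frac1n\sum_j\log\big(1+e^{\hat f_g(x'_j)}\big)-\frac1{n^2}\sum_{i,j}y_i\,g(x_i+x'_j). \tag{2}$$

This is the target cross-entropy with each missing label replaced by the label of its *source partner*. It is convex in $g$ and uses no pseudo-labels.

When class proportions are unknown or labels are correlated with hidden domains, we instead learn to recognize intra-label mixtures. Let $z_{ij}=(x_i+x'_j)/2$, and let $\alpha$ be a lower bound on the minority fraction, made precise in (4). Over models $f$ with values in $\{0,\frac12,1\}$, we minimize

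$$\hat J(f)=\frac1{n^2}\sum_{i,j}\Big[\mathbf 1\{f(z_{ij})=\tfrac12\}+\frac{40}{\alpha^2}\,\mathbf 1\{f(z_{ij})=1-y_i\}\Big]. \tag{3}$$

The model is rewarded for declaring a mixture pure and penalized for contradicting its known half. To classify $x'$, we draw one more source example $(x,y)$. We output $1-y$ if $f((x+x')/2)=\frac12$, and $y$ otherwise.

## 4 Theoretical Analysis

We first show that tree mixup is sufficient for invariance.

**Theorem 1 (Invariance with subpopulation shifts).** *Consider model (1), and suppose the graph of observed groups is connected.*

*(a) For every classifier $g$ with values in the probability vectors, the predictor $h_d=W_d\star g$ is invariant. For every group, observed or not,*

$$E^{(y,d)}(h)=1-\int g_y\,dQ_y .$$

*(b) There are exactly invariant learners, one for each $n\ge2$, whose mean predictors $\bar h^{(n)}$ have the form $W_d\star g$ with $g$ bounded, and which have the following property. Suppose every $P_{y,d}$ has a density, no $\hat\nu_d$ has a zero, and no $\hat\mu_y$ vanishes on a nonempty open set. Then*

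$$E^{(wst)}(\bar h^{(n)})\longrightarrow\inf\{E^{(wst)}(h):h\text{ invariant}\}.$$

Part (a) turns the worst error over all $Km$ groups into the worst-class error of an ordinary supervised problem, built from only $K+m-1$ groups. Every in-distribution generalization bound therefore applies to the unseen groups. Connectedness is needed. Without it, one can translate the contents and nuisances of one component in opposite directions and leave the data unchanged.

The partners add noise, but part (b) shows that this costs nothing in the limit. In the Gaussian model of Yao et al., the limit is the Bayes error $\Phi(-\frac12\sqrt{\Delta^\top\Sigma^{-1}\Delta})$, because the domainwise Bayes rules form an invariant predictor. This holds for every domain offset, even when a minority group is absent.

The next theorem is a converse. It places no restriction on the learner's architecture, objective or running time. Let $\nu_{-d}=\mathop{\ast}_{e\ne d}\nu_e$.

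**Theorem 2 (Exact invariance requires mixing).** *Fix $n$ and a learner with mean predictor $\bar h$.*

*(a) Suppose the observed groups form a spanning tree. The learner is exactly invariant if and only if there is a bounded $\mathbb R^K$-valued score $G(z;S)$ such that, in every model (1) and for all $d$ and $x$,*

$$\bar h_d(x)=\mathbb E\,G(x+w;S),\qquad w\sim W_d\text{ independent of }S .$$

*(b) For any set of observed groups, an exactly invariant learner satisfies $\bar h_d=\nu_{-d}\star g$. The function $g$ is common to all domains, and is bounded by a constant that does not depend on the model.*

*(c) For any set of observed groups, if an exactly invariant learner ignores the test domain $d$, then $\bar h$ is constant in $x$.*

Thus an exactly invariant learner must act as if it added one nuisance from every other domain to the test input. On a tree, it must do so by the selection rule of Algorithm 1. By part (c), no resampling scheme, regularizer or training-time augmentation that outputs one classifier for all domains is exactly invariant, unless its mean prediction ignores the input.

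We now turn to domain shifts. Let $L(f)=\mathbb E[\log(1+e^{f(x')})-y'f(x')]$ be the true target cross-entropy.

**Theorem 3 (Target risk with domain shifts).** *Let $\mathcal G$ be a class of scores bounded by $B$, of pseudo-dimension at most $V$, where $V\ge1$. Let $\hat g$ minimize (2) over $\mathcal G$.*

*(a) For arbitrary source and target distributions,*

$$\mathbb E L(\hat f_{\hat g})\le\inf_{g\in\mathcal G}L(f_g)+2\eta+CB\sqrt{V/n},\qquad \eta=\sup_{g\in\mathcal G}\big|\mathbb E[(y-y')g(x+x')]\big|.$$

*(b) Under model (1), $\eta\le B\,|\mathbb P(y=1)-\mathbb P(y'=1)|$. In particular, $\eta=0$ when the class proportions agree.*

*(c) Suppose model (1) holds, the class proportions agree, and $\hat P_s$ vanishes on no nonempty open set. For a fixed sequence of classes $\mathcal G_n$, the risk $\mathbb EL(\hat f_{\hat g})$ converges to the target Bayes risk, whatever the target nuisance is.*

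Known target proportions can be matched by resampling the source. The condition on $\hat P_s$ holds for all bounded or sub-exponential inputs, since $\hat P_s$ is then analytic. The logits $f_g$ also include familiar classes. For bounded inputs, $g\mapsto f_g$ is a bijection on the polynomials of degree at most $k$, because $f_g-g$ has lower degree than $g$.

Knowledge of the proportions cannot simply be dropped. Take $\mu_y=\delta_y$, with $y'\sim\mathrm{Bernoulli}(a)$ and $v'\sim\mathrm{Bernoulli}(b)$ for $a\ne b$. Exchanging $a$ and $b$ preserves the law of $x'$ and reverses the Bayes decision at $x'=1$.

The next theorem replaces that knowledge by an assumption on the model class, and also allows spurious correlations. In the source and the target separately, let $(y,v)$ have *any* joint law such that

$$x=u+v,\qquad u\mid(y,v)\sim\mu_y,\qquad \alpha\le\mathbb P(y=1\mid v)\le1-\alpha, \tag{4}$$

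where $0<\alpha\le\frac12$. Only $\mu_0$ and $\mu_1$ are shared. Each side may pool any number of unannotated domains. The target may reverse the correlation or have entirely new nuisances. Define the supervised mixup error

$$E_{\rm mix}(f)=\mathbb P\Big(f\Big(\frac{x+x'}2\Big)\ne\frac{y+y'}2\Big).$$

**Theorem 4 (Domain-free guarantee).** *Assume (4). Let $\mathcal F$ be a class of $\{0,\frac12,1\}$-valued functions of pseudo-dimension at most $V$, where $V\ge1$. The classifier obtained by minimizing (3) over $\mathcal F$ has expected target error at most*

$$\frac{80}{\alpha^2}\inf_{f\in\mathcal F}E_{\rm mix}(f)+\frac{CV\log(2n)}{\alpha n}.$$

So if the class could fit cross-domain midpoints given the target labels, those labels are unnecessary. A function with $E_{\rm mix}=0$ exists, for instance, when contents and nuisances lie in complementary subspaces and the contents are finitely many points with distinct pairwise sums. Their labels can be arbitrary. Both the rate and the role of the midpoint are sharp.

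**Theorem 5 (Lower bounds).** *The following hold for every algorithm that receives $n$ unlabeled target inputs, even if it knows the source distribution.*

*(a) For all $V,\alpha,n$, there is a class of pseudo-dimension at most $V$, not depending on the algorithm, such that the expected target error is at least $\frac1{16}\min\{1,V/(\alpha n)\}$ on some problem satisfying (4) and $\inf_fE_{\rm mix}(f)=0$.*

*(b) In dimension $p=6k$, there are two problems satisfying (1) with balanced labels, and two functions $f_0,f_1$, as follows. In problem $b$, for every $\lambda\in[0,1]\setminus\{\frac12\}$,*

$$f_b((1-\lambda)x+\lambda x')=(1-\lambda)y+\lambda y'\quad\text{almost surely}.$$

*Yet the expected target error is at least $\frac12-(n+1)2^{-k-1}$ on one of the two problems.*

In part (b), one of two known functions classifies both domains perfectly and has zero mixup error under every Beta law. Adaptation still takes exponentially many examples. This also shows that Theorem 3 cannot compete with an arbitrary class of target predictors in place of the logits $f_g$. All proofs are in Appendix A.

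## 5 Related Work and Discussion

**Selective Mixup.** Beyond Yao et al. (2022) and Teney et al. (2024), cross-domain mixup has been used for adaptation (Xu et al., 2020). Xue et al. (2024) analyze it for linear models with a few target labels. Pang et al. (2020) introduced mixing at inference as an adversarial defense. We are not aware of an earlier proof that test-time mixing gives exact invariance, or that it is necessary.

**Invariant Predictors and Missing Groups.** IRM (Arjovsky et al., 2019) enforces invariance by a penalty and can fail for nonlinear models (Rosenfeld et al., 2021). Mahajan et al. (2025) extrapolate to unseen groups when *log-densities* are additive and have full support. Their affine-hull condition plays the role of our connectedness. Our model is additive in the *inputs*, and Theorems 1(a), 2, 3(a,b) and 4 need neither densities nor overlap.

**Domain Adaptation.** The bound of Ben-David et al. (2010) contains a divergence between the input laws, which can be maximal under an additive shift. The term $\eta$ in Theorem 3 is then still zero if the class proportions agree. Exact corrections are known for label shift (Lipton et al., 2018) and for location-scale changes (Zhang et al., 2013). Here the change is an arbitrary unknown distribution. Objective (2) uses the linearity of the logistic loss in the label, as do Patrini et al. (2014). Objective (3) resembles reliable learning (Kalai et al., 2012).

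**Convolution Identities.** The identity $P_{1,G}*P_{0,R}=P_{1,R}*P_{0,G}$ is not new. It underlies distributional difference-in-differences (Bonhomme and Sauder, 2011), which divides characteristic functions. It has relatives in blind channel identification (Xu et al., 1995) and in the cumulant methods of Ge and Zou (2016). Counting children in a re-rooted tree is also standard (Postnikov, 2009). Our contribution is the learning guarantees for general models, the characterization of invariant learners, and the lower bounds.

## 6 Conclusion

Under additive shifts, selective interpolation yields exactly invariant predictors without restricting the model, and exact invariance in turn forces a form of interpolation. The same symmetry removes the need for target labels in a new domain.

The results have limits. They concern test-time variants of selective mixup rather than LISA as published, and we report no experiments. Additivity must hold in the space where mixing takes place, which may be a fixed feature space. The limits in Theorems 1(b) and 3(c) come without rates. It remains open to extend the full characterization in Theorem 2(a) to graphs with cycles, and to find the best approximation factor in Theorem 4.

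## A Proofs of Theorems 1–5

**Outline of the proof.** A count on the tree gives invariance. Fourier approximation and a leave-one-out normalization give optimality. For the converse, we extend invariance to signed measures near $\delta_0$, where convolution is invertible, and show that the resulting quotient is a polynomial. The domain shift results use the exchangeability of the two contents in a midpoint.

### A.1 Standard tools

**(F1) Wiener's division lemma** (Rudin, 1962). If $f,\kappa\in L^1(\mathbb R^p)$, $\hat\kappa$ has compact support, and $\hat f$ has no zero on that support, then $\kappa=\rho*f$ for some $\rho\in L^1$.

**(F2) Dudley's bound** (van der Vaart and Wellner, 1996). For a class bounded by $B$ with pseudo-dimension at most $V$, any fixed points $z_i$, and independent random signs $\sigma_i$,

$$\mathbb E\sup_g\Big|\frac1n\sum_{i=1}^n\sigma_ig(z_i)\Big|\le CB\sqrt{V/n}.$$

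**(F3) Relative deviations** (Boucheron et al., 2005, Theorem 5.1, integrated over the confidence level). Let $P_k$ be the empirical law of $k$ independent draws from $P$. Over a class of sets of VC dimension at most $V$, both $\mathbb E\sup(P-2P_k)_+$ and $\mathbb E\sup(P_k-2P)_+$ are at most $CV\log(2k)/k$.

We also use Hoeffding's averaging argument. The average over all pairs from independent samples of sizes $n_1,n_2$ is an average, over matchings, of empirical means of $\min(n_1,n_2)$ independent pairs. By convexity, bounds on expected suprema such as (F3) extend to it.

Let $C_0$ denote the continuous functions vanishing at infinity, with the supremum norm.

**Lemma 1.** *If $\rho$ is a probability measure and $\hat\rho$ vanishes on no nonempty open set, then $\rho\star C_0$ is dense in $C_0$.*

*Proof.* A finite signed measure $\sigma$ that annihilates $\rho\star C_0$ satisfies $\sigma*\rho=0$. Then $\hat\sigma$ vanishes on a dense set, and hence everywhere by continuity. So $\sigma=0$, and the Hahn–Banach theorem gives the claim. ∎

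### A.2 Subpopulation shifts: Proof of Theorem 1

**Part (a).** With degrees taken in the tree, put

$$A=\mathop{\ast}_y\mu_y^{*(\deg y-1)},\qquad \nu=\mathop{\ast}_e\nu_e .$$

Root the tree at a domain $d$. Every other domain is the child of exactly one label, and each label $y$ has $\deg y-1$ children. If we root at a label $y$ instead, every domain is a child, and $y$ has one extra child. Therefore

$$W_d=A*\nu_{-d},\qquad Q_y=\mu_y*A*\nu=P_{y,d}*W_d. \tag{5}$$

For every bounded $g$, the function $\nu_d\star(W_d\star g)=(A*\nu)\star g$ does not depend on $d$. Also $\int W_d\star g\,dP_{y,d}=\int g\,dQ_y$. This proves (a).

**Part (b).** Let $\mathcal C$ be the space of $\mathbb R^K$-valued $C_0$ functions whose coordinates sum to zero. Fix a dense sequence $g^1,g^2,\dots$ of smooth compactly supported members. For $g\in\mathcal C$, define

$$b(g)=\max_{d,y}\sup_x\big[-K(W_d\star g_y)(x)\big],\qquad c(g)=\frac1{\max\{1,b(g)\}}.$$

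Then $\mathbf 1/K+c(g)W_d\star g$ takes values in the probability vectors and is invariant. By (5), its worst-group error is

$$R(g)=\max_y\Big[1-\frac1K-c(g)\int g_y\,dQ_y\Big].$$

*Step 1: $\inf_jR(g^j)\le E^{(wst)}(h)$ for every invariant $h$.* Put $k_d=h_d-\mathbf 1/K$. The function $H=\nu_d\star k_d$ is common to all $d$. Fix $\epsilon>0$.

Since the $P_{y,d}$ have densities, there is a Fejér kernel $\kappa$ with $\|P_{y,d}*\kappa-P_{y,d}\|_1\le\epsilon$ for all groups. It is a probability density with compactly supported Fourier transform. Apply (F1) to the convolution of $\nu$ with a Gaussian, absorb the Gaussian into the quotient, and take real parts. This gives a real $\rho\in L^1$ with $\rho*\nu=\kappa$. The function $F=\rho\star H$ is bounded and continuous, its coordinates sum to zero, and

$$\nu_{-d}\star F=(\nu_{-d}*\rho*\nu_d)\star k_d=\kappa\star k_d .$$

Let $\psi_r(x)=(1-|x|/r)_+$. Then $\psi_rF\in\mathcal C$, and

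$$\|\nu_{-d}\star(\psi_rF)-\psi_r\,(\kappa\star k_d)\|_\infty\le\|F\|_\infty\int\min\{1,|t|/r\}\,\nu_{-d}(dt).$$

Choose $r$ so that this bound and every $\int(1-\psi_r)\,dP_{y,d}$ are at most $\epsilon$.

The zero set of $\hat A$ is a finite union of closed nowhere dense sets. Applying Lemma 1 to the first $K-1$ coordinates gives a $j$ with $\|A\star g^j-\psi_rF\|_\infty\le\epsilon$. Hence

$$\|W_d\star g^j-\psi_r\,(\kappa\star k_d)\|_\infty\le2\epsilon\quad\text{for all }d.$$

Every coordinate of $\psi_r(\kappa\star k_d)$ is at least $-1/K$, so $b(g^j)\le1+2K\epsilon$. By (5), $\int g^j_y\,dQ_y$ is within $4\epsilon$ of $\int k_{d,y}\,dP_{y,d}$. Letting $\epsilon\to0$ proves Step 1.

*Step 2: an exactly invariant learner for a fixed $g=g^j$.* Clipping an empirical average to the simplex would destroy exact invariance, so we normalize with one row left out. Take $N$ independent rows, each containing one example per tree edge. Row $i$ gives sums $w_{d,i}\sim W_d$ and $z_{y,i}\sim Q_y$. For a set $I$ of rows, let

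$$b_I=\max_{d,y}\sup_x\Big[-\frac KN\sum_{i\in I}g_y(x+w_{d,i})\Big],\qquad c_I=\frac1{\max\{1,b_I\}}.$$

With $M=K\|g\|_\infty$, we have $|c_{[N]}-c_{[N]\setminus i}|\le M/N$. Define

$$T_d(x)=\frac{\mathbf 1}K+\frac1{N+M^2}\sum_{i=1}^Nc_{[N]\setminus i}\;g(x+w_{d,i}).$$

Its coordinates sum to one. They are nonnegative because

$$-K\sum_ic_{[N]\setminus i}\,g_y(x+w_{d,i})\le Nc_{[N]}b_{[N]}+M^2\le N+M^2 .$$

The factor $c_{[N]\setminus i}$ is independent of row $i$, so

$$\mathbb E T_d=\frac{\mathbf 1}K+\frac{N\,\mathbb Ec_{[N-1]}}{N+M^2}\;W_d\star g. \tag{6}$$

The scalar in (6) does not depend on $d$. By (5), this learner is exactly invariant.

*Step 3: choosing $g$.* Write $g_y(x)=\int e^{i\xi^\top x}\gamma_y(\xi)\,d\xi$ with $\gamma_y\in L^1$. An empirical characteristic function has expected absolute error at most $N^{-1/2}$ at each frequency. Thus

$$\mathbb E\sup_x\Big|\frac1N\sum_ig_y(x+w_{d,i})-W_d\star g_y(x)\Big|\le\frac{\|\gamma_y\|_1}{\sqrt N}.$$

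Estimate $R(g^j)$ by substituting $c_{[N]}$ and the empirical means of $g^j_y(z_{y,i})$. The last display shows that this estimate has expected error at most $C_j/\sqrt N$. It also shows that (6) has worst-group error at most $R(g^j)+C_j/\sqrt N$. Here $C_j$ depends only on $g^j$, $K$ and $m$.

Take $N=\lfloor n/2\rfloor$, and let $J_N\to\infty$ so slowly that $\epsilon_N=\sum_{j\le J_N}C_j/\sqrt N\to0$. Use $N$ rows to select the $j\le J_N$ with the smallest estimate, and run Step 2 on $N$ other rows. The mean predictor is a convex combination of predictors of the form (6), so the learner is exactly invariant. Its worst-group error is at most $\min_{j\le J_N}R(g^j)+3\epsilon_N$. Step 1 completes the proof. ∎

### A.3 Necessity of mixing: Proof of Theorem 2

Finite signed measures form a commutative Banach algebra under convolution and the total variation norm, with unit $\delta=\delta_0$. Let $\rho=(\rho_i)_{i\in I}$ be a finite tuple of signed measures of total mass one. Call $F$ a *sample polynomial of order $N$* if

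$$F[\rho](x)=\int k(x;s)\;\Big(\bigotimes_{i\in I}\rho_i^{\otimes N}\Big)(ds)$$

for a fixed bounded Borel kernel $k$.

**Lemma 2.** *Let $F_1,\dots,F_m$ be sample polynomials of order $N$. Let $I_1,\dots,I_m\subseteq I$ have empty intersection, and put $M_d=\mathop{\ast}_{i\in I_d}\rho_i$. Suppose $M_d^{-1}\star F_d[\rho]$ does not depend on $d$ whenever $\max_i\|\rho_i-\delta\|<1$. Then there is a sample polynomial $G$ of order $N$ with $F_d[\rho]=M_d\star G[\rho]$ for all $d$ and all $\rho$.*

*Proof.* Fix any $\rho$. Put $a_i=\rho_i-\delta$ and $\rho_i(t)=\delta+t_ia_i$ for $t\in\mathbb R^I$. Then $F_d[\rho(t)]$ is a polynomial of degree at most $N$ in each $t_i$, whose coefficients are bounded functions. For small $t$, we have $\rho_i(t)^{-1}=\sum_{j\ge0}(-t_i)^ja_i^{*j}$. Hence

$$M_d(t)^{-1}\star F_d[\rho(t)]=\sum_{k\in\mathbb N^I}t^k\,G_k[a], \tag{7}$$

with absolute convergence in the supremum norm. By the hypothesis and the uniqueness of power series, $G_k[a]$ does not depend on $d$.

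Computed with $d=1$, the coefficient $G_k[a]$ is a finite signed sum of convolution powers of the $a_i$ acting on coefficients of $F_1[\rho(t)]$. It is therefore the integral of a fixed bounded Borel kernel against $\bigotimes_ia_i^{\otimes k_i}$.

Now fix $i$ and choose $d$ with $i\notin I_d$. Then $M_d(t)$ does not involve $t_i$, so (7) has degree at most $N$ in $t_i$. Thus $G_k[a]=0$ whenever some $k_i>N$, and the series is a finite sum.

The identity $F_d[\rho(t)]=M_d(t)\star\sum_kt^kG_k[a]$ is now an identity between polynomials in $t$. It holds near zero, so it holds at $t=(1,\dots,1)$. Set $G[\rho]=\sum_{\max_i k_i\le N}G_k[a]$. Expanding $a_i=\rho_i-\delta$ and adding unused integration variables, which is allowed since each $\rho_i$ has mass one, shows that $G$ is a sample polynomial of order $N$. ∎

**Extension to signed measures.** A mean predictor is a sample polynomial in the laws of the observed groups. Writing each observation as $u+v$ shows that it is also a sample polynomial in $((\mu_y),(\nu_d))$.

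Every signed measure of mass one equals $(1-s)\sigma+s\sigma'$ for probability measures $\sigma,\sigma'$ and a real $s$. Represent each $\mu_y$ and $\nu_d$ in this way. For an exactly invariant learner, the identity

$$\nu_d\star\bar h_d=\nu_{d'}\star\bar h_{d'} \tag{8}$$

is polynomial in the parameters $s$ and holds when they all lie in $[0,1]$. So (8) holds for all signed $\mu_y,\nu_d$ of mass one.

**Part (a).** Sufficiency follows from (5). For necessity, let $I$ be the set of tree edges, $F_d=\bar h_d$, and $I_d=\{(\ell_d(e),e):e\ne d\}$. Then $M_d=W_d$. No edge at domain $d$ lies in $I_d$, so the sets $I_d$ have empty intersection.

Suppose $\|\rho_{y,d}-\delta\|<1$ on every edge, so that each $\rho_{y,d}$ is invertible. Set $\nu_1=\delta$ and solve $\mu_y*\nu_d=\rho_{y,d}$ successively along the tree. This defines invertible signed measures $\mu_y,\nu_d$ of mass one. The count behind (5) is purely algebraic, so

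$$W_d^{-1}\star\bar h_d=(A*\nu)^{-1}\star(\nu_d\star\bar h_d).$$

By (8), this does not depend on $d$. Lemma 2 applies, and the kernel of $G$ is the required score.

**Part (b).** Apply Lemma 2 with $\rho=((\mu_y),(\nu_d))$ and $M_d=\nu_{-d}$. Its hypothesis holds because $\nu_{-d}^{-1}\star\bar h_d=\nu^{-1}\star(\nu_d\star\bar h_d)$. The bound on the kernel of $G$ bounds $g=G[\rho]$ in every model.

**Part (c).** Now $\bar h_d=\bar h$ for all $d$. Fix every measure except $\nu_2$, and write $\nu_2=\nu_1+a$ with $a$ of mass zero. Expand $\bar h=\sum_{k\le N}H_k(a,\dots,a)$, where $H_k$ is symmetric and $k$-linear with values in the bounded functions.

By (8), $a\star\bar h=0$ for all $a$ of mass zero. Scaling $a$ gives $a\star H_k(a,\dots,a)=0$ for each $k$. Substitute $b+sa$ for $a$, where $b$ also has mass zero, and write

$$H_k(b+sa,\dots,b+sa)=\sum_{j=0}^ks^jf_j .$$

Comparing powers of $s$ gives $b\star f_0=0$ and $b\star f_j=-a\star f_{j-1}$ for $1\le j\le k$. By induction, as in the Dedekind–Mertens lemma, $b^{*(j+1)}\star f_j=0$. In particular, $b^{*(k+1)}$ annihilates $f_k=H_k(a,\dots,a)$.

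Take $b=\delta_t-\delta$. For every $x$, the sequence $l\mapsto f_k(x+lt)$ has vanishing differences of order $k+1$, so it is a polynomial in $l$. It is bounded, and hence constant. Since $t$ is arbitrary, each $H_k(a,\dots,a)$ is constant in $x$, and so is $\bar h$. ∎

### A.4 Domain shifts: Proof of Theorem 3

**Part (a).** Let $\phi(t)=\log(1+e^t)$ and

$$\tilde L(g)=\mathbb E\phi(f_g(x'))-\mathbb E[y\,g(x+x')].$$

Since $\mathbb E[y'f_g(x')]=\mathbb E[y'g(x+x')]$, we have

$$L(f_g)-\tilde L(g)=\mathbb E[(y-y')g(x+x')]. \tag{9}$$

Put $r=B\sqrt{V/n}$. We bound three deviations.

1. For fixed $x'$, symmetrization and (F2) give $\mathbb E\sup_g|\hat f_g(x')-f_g(x')|\le Cr$. Both $\phi$ and the logistic loss are 1-Lipschitz. So replacing $\hat f_g$ by $f_g$ in (2), or in $L$, has expected uniform cost at most $Cr$.
2. Each $f_g$ is an average of the translates $g(x+\cdot)$. By Jensen's inequality and (F2), the class $\{f_g\}$ has Rademacher complexity at most $Cr$. Symmetrization and contraction give $\mathbb E\sup_g|\frac1n\sum_j\phi(f_g(x'_j))-\mathbb E\phi(f_g(x'))|\le Cr$.
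3. Hoeffding's averaging, symmetrization and (F2) bound the expected uniform deviation of the double sum in (2) by $Cr$. The factors $y_i\in\{0,1\}$ only delete terms from the Rademacher sum.

Thus $\mathbb E\sup_g|\hat L(g)-\tilde L(g)|\le Cr$, and so $\mathbb E\tilde L(\hat g)\le\inf_g\tilde L(g)+Cr$. Applying (9) on both sides, and item 1 once more, proves (a).

**Part (b).** Under (1), the sum $x+x'$ has the same law given $(y,y')=(1,0)$ as given $(y,y')=(0,1)$. Call this law $Q$, and let $\pi=\mathbb P(y=1)$ and $\pi'=\mathbb P(y'=1)$. The right side of (9) equals

$$\big[\pi(1-\pi')-(1-\pi)\pi'\big]\int g\,dQ=(\pi-\pi')\int g\,dQ .$$

**Part (c).** Truncating the Bayes logit shows that bounded logits approach the Bayes risk. The risk $L$ is 1-Lipschitz in $L^1$ of the target input law, and $C_0$ is dense in that space. By Lemma 1, $\inf_jL(f_{g^j})$ is the Bayes risk for any fixed dense sequence $(g^j)$ in $C_0$.

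Take $\mathcal G_n=\{g^1,\dots,g^{J_n}\}$, where $J_n\to\infty$ so slowly that the last term in (a) tends to zero. By (b), $\eta=0$, and the claim follows. ∎

### A.5 Domain-free learning: Proof of Theorem 4

Let $\hat f$ minimize (3), and put $z=(x+x')/2$. If $\hat f(z)=(y+y')/2$, the classifier outputs $y'$. It therefore suffices to bound $\mathbb E\,E_{\rm mix}(\hat f)$.

Write $P$ for expectation over a source–target pair and $\hat P$ for the average over all $n^2$ sample pairs. The hidden target labels enter only the analysis. For each $f$, define

$$\begin{aligned}
a&=\mathbf 1\{f(z)=\tfrac12,\ y=y'\},& b&=\mathbf 1\{f(z)\ne\tfrac12,\ y\ne y'\},\\
c&=\mathbf 1\{f(z)=1-y\},& c'&=\mathbf 1\{f(z)=1-y'\}.
\end{aligned}$$

Checking the cases gives $b\le c+c'$ and $E_{\rm mix}(f)\le P(a+c+c')$. It also gives

$$D(f):=\hat J(f)-\hat P\,\mathbf 1\{y\ne y'\}=\hat Pa-\hat Pb+\frac{40}{\alpha^2}\hat Pc .$$

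The subtracted term does not depend on $f$, so $\hat f$ minimizes $D$.

*Step 1: a hidden balanced component.* On each side, define a balanced law by keeping the marginal of $v$, drawing $y$ uniformly and independently of $v$, and drawing $u\sim\mu_y$. The true law has density $2\mathbb P(y\mid v)\in[2\alpha,2]$ with respect to the balanced law.

Let $P^\circ$ be the product of the two balanced laws. Under $P^\circ$, the pairs $(y,u)$ and $(y',u')$ are i.i.d. and independent of $(v,v')$. Exchanging them fixes $z$, so $P^\circ c'=P^\circ c$. Since $P\le4P^\circ$,

$$s:=P(c+c')\le8P^\circ c. \tag{10}$$

*Step 2: deviations.* Each true law is a mixture that gives weight $2\alpha$ to its balanced law. Mark the examples drawn from this component. By the Chernoff bound, both samples contain at least $\alpha n$ marked examples, except with probability at most $2e^{-\alpha n/4}\le8/(\alpha n)$.

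On this event, $\hat Pc\ge\alpha^2\hat P^\circ c$, where $\hat P^\circ$ averages over the pairs of marked examples. Given the marks, the marked examples are independent draws from the balanced laws.

The classes of indicators $a$, $b$ and $c$ have VC dimension $O(V)$. Apply (F3), with Hoeffding's averaging, to $\hat P^\circ$ and $\hat P$. We obtain a random variable $\zeta\ge0$, set to one on the exceptional event, with $\mathbb E\zeta\le CV\log(2n)/(\alpha n)$. Simultaneously for all $f$, it satisfies

$$P^\circ c\le\frac2{\alpha^2}\hat Pc+\zeta,\qquad Pa\le2\hat Pa+\zeta,\qquad \hat Pb\le2Pb+\zeta .$$

*Step 3: comparison.* By (10), $s\le16\alpha^{-2}\hat Pc+8\zeta$. Also $\hat Pb\le2s+\zeta$. Hence, for every $f$,

$$E_{\rm mix}(f)\le2\hat Pa+\zeta+s\le2(\hat Pa-\hat Pb)+5s+3\zeta\le2D(f)+43\zeta .$$

For a fixed $f$, the events indicated by $a$ and $c$ are disjoint, and both are mixup errors. So $\mathbb ED(f)\le40\alpha^{-2}E_{\rm mix}(f)$. Since $D(\hat f)\le D(f)$,

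$$\mathbb E\,E_{\rm mix}(\hat f)\le\frac{80}{\alpha^2}E_{\rm mix}(f)+43\,\mathbb E\zeta .$$

Taking the infimum over $f$ completes the proof. ∎

### A.6 Lower bounds: Proof of Theorem 5

**Part (a).** Work on the real line with $\mu_y=\delta_y$. The source has $v=0$ and uniform labels. Let $q=\min\{1/V,1/(2\alpha n)\}$, $\sigma\in\{0,1\}^V$ and $\sigma_0=0$.

A target example chooses each site $j\in\{1,\dots,V\}$ with probability $q$, and site $0$ otherwise. At site $j$, its nuisance is $v'=10j-\sigma_j$. Its label is $\sigma_j$ with probability $1-\alpha$, and $1-\sigma_j$ otherwise. Then (4) holds. The common input at site $j$ is $10j$ and has label $\sigma_j$. The rare input is $10j+1-2\sigma_j$.

Define $f_\sigma((10j-\sigma_j+i)/2)=i/2$ for $0\le j\le V$ and $i\in\{0,1,2\}$, and set $f_\sigma=0$ elsewhere. In problem $\sigma$, we have $E_{\rm mix}(f_\sigma)=0$. The class has $2^V$ members, so its pseudo-dimension is at most $V$.

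Draw $\sigma$ uniformly and fix $j\ge1$. The rare input at site $j$ is absent from the sample with probability at least $1-nq\alpha\ge\frac12$. Given any such sample, $\sigma_j$ is still uniform. The expected error is therefore at least

$$V\cdot q(1-\alpha)\cdot\frac12\cdot\frac12\ge\frac1{16}\min\Big\{1,\frac V{\alpha n}\Big\}.$$

Some $\sigma$ attains this bound.

**Part (b).** Let $\gamma(t)=(1,t,\dots,t^5)$. For $s\in[-1,1]^k$, put $\Gamma(s)=(\gamma(s_1),\dots,\gamma(s_k))$, and let $\chi(s)$ be the parity of the number of negative coordinates. Let $\mu_y$ be the law of $\Gamma(s)$ for $s$ uniform conditionally on $\chi(s)=y$.

Labels are uniform and the source nuisance is zero. In problem $b\in\{0,1\}$, the target nuisance has law $\mu_b$. Thus

$$x=\Gamma(s),\qquad x'=\Gamma(s')+\Gamma(s''),\qquad y=\chi(s),\qquad y'=\chi(s').$$

Here $s,s',s''$ are independent, $s$ and $s'$ are uniform, and $s''$ is uniform subject to $\chi(s'')=b$. Almost surely $s_i,s'_i,s''_i$ are distinct for each $i$.

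*The mixup labels can be represented.* Block $i$ of $(1-\lambda)x+\lambda x'$ lists the moments of orders $0$ to $5$ of the measure

$$(1-\lambda)\delta_{s_i}+\lambda\delta_{s'_i}+\lambda\delta_{s''_i}.$$

Its mass $1+\lambda$ determines $\lambda$. Any six distinct vectors $\gamma(t)$ are linearly independent, so the block determines this measure among all measures with at most three atoms.

If $\lambda\notin\{0,\frac12,1\}$, the weights identify $s_i$ and the unordered pair $\{s'_i,s''_i\}$. These determine $y$ and $\chi(s')+\chi(s'')=y'+b\pmod 2$. If $\lambda=0$, the input determines $y$. If $\lambda=1$, it determines $y'+b\pmod 2$. So for each $b$, the label $(1-\lambda)y+\lambda y'$ is a single function $f_b$ of the mixed input for all $\lambda\ne\frac12$. Extended by zero, this function is semialgebraic and hence Borel.

*The problems cannot be distinguished.* In either problem, with probability $1-2^{-k}$, there is an index at which $s'_i$ and $s''_i$ have opposite signs. Exchange these two coordinates at the first such index. This map is a Lebesgue-measure-preserving involution. It fixes $x'$ and flips both $\chi(s')$ and $\chi(s'')$.

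It therefore couples a target example from problem 0 with one from problem 1 so that, with probability at least $1-2^{-k}$, the inputs are equal and the labels are opposite. Apply this coupling independently to the $n$ unlabeled examples and the test example. The source laws are identical, so the algorithm's errors on the two problems sum to at least $1-(n+1)2^{-k}$. One of them is at least half of this. ∎
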